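# On Sharp Selection and Efficient Estimation for Linear Transformation Models with Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lu and Wang (2010) obtained root-$n$ consistency, selection consistency and asymptotic normality for a sparse estimator in censored linear transformation models of fixed dimension. We construct an estimator with the oracle property when $q$ of $d$ covariates are important and $q\log(d\vee n)=o(n/\log^{20}n)$. We assume a nondegenerate sub-Gaussian design, a coefficient vector of bounded norm, a positive chance of complete follow-up, and an error law from an analytic class containing the proportional hazards and proportional odds models. If the nonzero coefficients exceed a stated threshold of order $\{\log(d\vee n)/n\}^{1/2}$, the estimator selects the true model. Its linear contrasts and its values of the exponentiated transformation then attain the semiparametric information bound for that model. When $d\ge n$, the sparsity range is optimal up to logarithms. If also $\log q=o(\log d)$, the leading constant of the threshold is optimal over the model class. This constant is attained by a subset search. For log-concave errors, a polynomial-time version succeeds under a threshold larger by a constant factor.

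**Key words and phrases:** Bias correction; Censored survival data; Linear transformation models; Oracle property; Semiparametric efficiency; Variable selection

## 1. Introduction

The proportional hazards (PH) and proportional odds (PO) models are the best known members of the family

$$H(T)=-\beta'Z+\varepsilon. \tag{1.1}$$

Here $T$ is a failure time, $Z\in\mathbb R^d$ is a covariate vector, $H$ is increasing and unknown, and $\varepsilon$ is independent of $Z$ with a known law. Write $(\beta_0,H_0)$ for the true parameter, $\mathcal A$ for the support of $\beta_0$, $q=|\mathcal A|\ge1$, and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_{0j}|$. We ask how large $q$ and $d$, and how small $\beta_{\min}$, can be if one is to recover $\mathcal A$ and estimate as accurately as if it were known.

Zhang, Lu and Wang (2010) penalized a quadratic form in the estimating function of Chen et al. (2002). They proved selection consistency and asymptotic normality for fixed $d$ and $\beta_0$, and noted that their estimator is generally inefficient. Liu and Zeng (2013) attained efficiency, again in fixed dimension. In high dimensions, Tan (2016) studied estimation rates for the slope, and Sit et al. (2019) proposed a pseudo-value selection method. For the PH model, Bradic et al. (2011) proved a strong oracle property, with asymptotic normality for $q=o(n^{1/3})$. For generalized linear models, the support recovery theorem of Loh and Wainwright (2017) needs no incoherence condition but takes $n\gtrsim q^3\log d$.

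The obstacle for large $q$ is bias. Even with the model known, maximum likelihood can lose root-$n$ normality once $q^2/n$ does not vanish (Portnoy, 1988). Correspondingly, the profile debiasing of Deng et al. (2025) needs an initial error $o_p(n^{-1/4})$. For parametric estimating equations, the jackknife reaches dimension about $n^{2/3}$ (Lin et al., 2024).

Corrections of arbitrary order were developed by Robins et al. (2008), Koltchinskii and Li (2023), Chang and Kuchibhotla (2026) and Bonhomme et al. (2026). From this work we take Taylor expansions evaluated on independent data, truncation at order $\log n$, and the indexing of terms by rooted trees. In our problem the correction also has to be made with unknown support and unknown $H$. Selection needs the bias removed, while removing the bias needs the support. We alternate the two tasks and prove that the omitted signal contracts.

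Under the conditions of Section 2.2, this gives three results:

- (i) selection consistency and efficient estimation for $q\log(d\vee n)$ within a logarithmic factor of $n$;
- (ii) a signal threshold whose leading constant is sharp when $d\ge n$ and $\log q=o(\log d)$;
- (iii) for log-concave errors, a polynomial-time version at the same order of signal.

Covariates may be unbounded, censoring may depend on them, and $H_0$ need not be differentiable. No incoherence or sparse inverse information is assumed. We do require more smoothness of the error law than Zhang, Lu and Wang.

Section 2 defines the estimator and states the theorems. Section 3 gives the fast algorithm, Section 4 treats variance estimation and tuning, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. New Estimation for Linear Transformation Models

### 2.1. Methods

The censoring time $T^c\in(0,\tau]$ is independent of $T$ given $Z$. We observe $n$ independent copies of $(\tilde T,\delta,Z)$, where $\tilde T=T\wedge T^c$ and $\delta=1(T\le T^c)$. As in Zeng and Lin (2006), write the cumulative hazard of $\varepsilon$ as $\Lambda(y)=G(e^y)$ and put $\Gamma=e^H$. The log-likelihood of one observation is $\delta\log d\Gamma(\tilde T)+\phi\{\Gamma(\tilde T),Z'\beta\}$, where

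$$\phi(x,\eta)=\delta\{\eta+\log G'(xe^\eta)\}-G(xe^\eta).$$

Subscripts on $\phi$ denote derivatives, and $\|\cdot\|$ is the Euclidean norm. Set

$$L=\lceil\log n\rceil,\quad \ell=\log(d\vee n),\quad \lambda_0=\sqrt{2\ell/n},\quad \rho=L^{-4},$$
$$m=\lfloor n/L^3\rfloor,\quad s=\lfloor\rho^2m/\ell\rfloor,\quad J=\lceil n^{2/3}\rceil,\quad \nu=(\log L)^{2/3}.$$

Set aside $L^2+4$ folds of size $m$. The other $n\{1-o(1)\}$ observations form the main sample, with empirical measure $\mathbb P_0$. The first four folds have empirical measures $\mathbb P_1,\dots,\mathbb P_4$.

*Initial estimate.* Cut $(0,\tau]$ into cells $I_k=(t_{k-1},t_k]$, $k\le J$, at the $k/J$ quantiles of the uncensored times in fold 1, with $t_0=0$ and $t_J=\tau$. Let $X(t)\in\mathbb R^J$ have entries $J^{-1/2}1(t>t_{k-1})$. Put $X=X(\tilde T)$, and let $\kappa$ be the index of the cell containing $\tilde T$.

Let $\tilde\Lambda$ be the cumulative hazard with $\tilde\Lambda'(y)=\Lambda'(y\wedge\nu)$, and let

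$$\tilde\phi(x,\eta)=\delta\{\log\tilde\Lambda'(\log x+\eta)-\log x\}-\tilde\Lambda(\log x+\eta).$$

This equals $\phi$ when $\log x+\eta\le\nu$. Writing $\Gamma_k=\gamma_1+\dots+\gamma_k$, let $(\tilde\beta,\tilde\gamma)$ maximize, to within $1/n$,

$$\mathbb P_2\{\delta\log\gamma_\kappa+\tilde\phi(\Gamma_\kappa,Z'\beta)\}\quad\text{subject to}\quad\gamma_k\ge\frac1n,\ \ \Gamma_J\le n,\ \ \|\beta\|_1\le L^{-10}\sqrt{n/\ell}. \tag{2.1}$$

Let $\bar\beta$ keep the $s$ entries of $\tilde\beta$ of largest modulus. Define

$$\omega=1(|Z'\bar\beta|\le\nu),\qquad \bar g_k=\frac{\sqrt J\,\mathbb P_3\{\delta1(\kappa=k)\}}{-\mathbb P_3\{\omega\phi_x(\tilde\Gamma_\kappa,Z'\bar\beta)1(\kappa\ge k)\}},\qquad\bar\theta=(\bar\beta,\bar g).$$

*Estimating function.* For $\theta=(\beta,g)\in\mathbb R^{d+J}$, represent $\Gamma(t)$ by $X(t)'g$ and put

$$U(\theta)=\omega\left(Z\phi_\eta(X'g,Z'\beta),\ \left[\frac{\delta1(\kappa=k)+g_kX_k\phi_x(X'g,Z'\beta)}{\bar g_k}\right]_{k\le J}\right). \tag{2.2}$$

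Let the $k$-linear map $U_k$ be the $k$th derivative of $U$ at $\bar\theta$ divided by $k!$, with $U_0=U(\bar\theta)$. The matrix $\hat A=-\mathbb P_4U_1$ is symmetric.

Supports always refer to the $\beta$-coordinates; the $g$-coordinates are never restricted. For $B\subset\{1,\dots,d\}$, let $M_B$ be the inverse of the block of $\hat A$ indexed by $B$ and the $g$-coordinates, padded with zeros.

*Corrected score.* Take a set $B$ and $L$ unused folds $\mathbb P^{(1)},\dots,\mathbb P^{(L)}$. Let $\mathfrak t$ be a rooted tree with ordered children and $|\mathfrak t|\le L$ nodes, numbered in depth-first order from the root. Working up from the leaves, give a node $i$ with children $i_1,\dots,i_k$ the value

$$\hat V_i=\{\mathbb P^{(i)}U_k+1(k=1)\hat A\}[M_B\hat V_{i_1},\dots,M_B\hat V_{i_k}]. \tag{2.3}$$

In particular, a leaf has value $\mathbb P^{(i)}U_0$. With $\hat V(\mathfrak t)$ the value at the root, define

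$$y=\mathbb P_0U_0+\sum_{2\le|\mathfrak t|\le L}\hat V(\mathfrak t),\qquad Q_y(\theta)=\tfrac12(\theta-\bar\theta)'\hat A(\theta-\bar\theta)-y'(\theta-\bar\theta). \tag{2.4}$$

The loss $Q_y$ is a bias-corrected least squares approximation in the spirit of Wang and Leng (2007). For a fixed margin $\Delta>0$, solve

$$\min_{\theta:\,\|\beta\|_0\le s}\left\{Q_y(\theta)+(1+\Delta)\frac\ell n\|\beta\|_0\right\}. \tag{2.5}$$

The penalty is essentially that of Foster and George (1994).

Start with $B=\operatorname{supp}\bar\beta$ and perform $L$ rounds of (2.3)–(2.5), each with new folds. After each round, replace $B$ by the union of $\operatorname{supp}\bar\beta$ and the support of the solution. The last solution is $\hat\theta=(\hat\beta,\hat g)$, and $\hat\Gamma(t)=X(t)'\hat g$. If any step is undefined, set $\hat\theta=0$.

### 2.2. Asymptotic Properties

The function $G$ and a constant $K\ge 2$ are fixed. Everything else may vary with $n$.

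**(c1)** $G(0)=0$ and $G'>0$ on $[0,\infty)$. Both $G$ and $\log G'$ extend holomorphically to $\{z:\operatorname{dist}(z,[0,\infty))<1/K\}$, with modulus at most $K(1+|z|)^K$.

**(c2)** $\Gamma_0=e^{H_0}$ is continuous and strictly increasing, $\Gamma_0(0)=0$, $1/K\le\Gamma_0(\tau)\le K$, and $\|\beta_0\|\le K$.

**(c3)** $E\exp\{(Z'b)^2/K^2\}\le2$ for all unit vectors $b$.

**(c4)** $P(T^c=\tau)\ge1/K$, and $\operatorname{Var}(Z'b\mid T^c=\tau)\ge1/K$ for all unit vectors $b$.

**(c5)** $q\log(d\vee n)=o(n/\log^{20}n)$.

Condition (c1) holds for $G(x)=r^{-1}\log(1+rx)$ and $G(x)=\{(1+x)^r-1\}/r$ with $r>0$, hence for the PO and PH models. It excludes normal errors.

Put $\eta_0=Z'\beta_0$, and let a superscript $0$ on $\phi$ denote evaluation at $(\Gamma_0(\tilde T),\eta_0)$. For $h=(b,a)\in\mathbb R^d\times L_2(d\Gamma_0)$, the score in direction $h$ is

$$S_h=\phi^0_\eta Z'b+\delta a(\tilde T)+\phi_x^0\int_0^{\tilde T}a\,d\Gamma_0.$$

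Let $\langle h,h'\rangle=ES_hS_{h'}$ and $I_*=\inf\{\langle h,h\rangle:\|b_{\mathcal A}\|=1\}$. Thus $I_*$ is the least eigenvalue of the efficient information for $\beta_{\mathcal A}$ in the full model. Lemma 1 shows that it is bounded away from $0$ and $\infty$.

**THEOREM 1** (Selection consistency and rate). *Assume (c1)–(c5). There are positive constants $C_1,C_2,\alpha_0$, depending only on $K$ and $G$, with the following property. Suppose that either*

*(a) the rounds use (2.5), and*

$$\beta_{\min}\ge(1+\Delta)\sqrt{\frac{2\log(d\vee n)}{nI_*}}+C_1\sqrt{\frac{\log q}n}; \tag{2.6}$$

*or (b) the rounds use the algorithm of Section 3, with fixed $\alpha\in(0,\alpha_0]$ and $C_2\lambda_0\le\lambda\le\alpha^2\beta_{\min}/3$.*

*Then $P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0)\to1$ and $\|\hat\beta-\beta_0\|=O_p(\sqrt{q/n})$.*

Next take any deterministic sequences $t\in(0,\tau]$, $f_1\in\mathbb R^q$ and $f_2\in\mathbb R$ with $\|f_1\|+|f_2|\le1$. Put

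$$\vartheta=f_1'\beta_{0\mathcal A}+f_2\Gamma_0(t),\qquad\hat\vartheta=f_1'\hat\beta_{\mathcal A}+f_2\hat\Gamma(t).$$

Among directions with $b$ supported in $\mathcal A$, let $h_f$ represent $h\mapsto f_1'b_{\mathcal A}+f_2\int_0^ta\,d\Gamma_0$ under $\langle\cdot,\cdot\rangle$. When $\mathcal A$ is known, $S_{h_f}$ is the efficient influence function for $\vartheta$, and $\sigma^2=\langle h_f,h_f\rangle$ is the information bound (Bickel et al., 1993).

**THEOREM 2** (Asymptotic normality and efficiency). *Under the conditions of Theorem 1, in either case,*

$$\sqrt n(\hat\vartheta-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^nS_{h_f}(\tilde T_i,\delta_i,Z_i)+o_p(1).$$

*If $\sigma$ is bounded away from zero, as it is when $\|f_1\|=1$, then $\sqrt n(\hat\vartheta-\vartheta)/\sigma\to N(0,1)$ in distribution.*

For the converse, take $Z\sim N(0,I_d)$, $T^c=\tau$, and a fixed known $\Gamma_0$ as in (c2). Let $I_0=E(\phi_\eta^0)^2$ at $\beta_0=0$. Let $\mathcal B(\mu)$ be the set of vectors with $q$ entries equal to $\mu>0$ and the others zero.

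**THEOREM 3** (Lower bounds). *In this submodel assume (c1), $d\to\infty$ and $q\le d/2$. Every estimator $\hat{\mathcal A}$ satisfies $\min_{\beta\in\mathcal B(\mu)}P_\beta(\hat{\mathcal A}=\operatorname{supp}\beta)\to0$ in each of the following cases.*

*(i) $q\log d=o(n)$ and $\mu=(1-\Delta)\{2\log d/(nI_0)\}^{1/2}$ for a fixed $\Delta\in(0,1)$. In this case $I_*\to I_0$ uniformly over $\mathcal B(\mu)$.*

*(ii) $q\mu^2\le K^2$ and $\mu^2\le c_0\log d/n$, where $c_0>0$ depends only on $K$ and $G$.*

**Remark 1.** By (i), the constant $2$ in (2.6) cannot be lowered over the class (c1)–(c5) when $d\ge n$ and $\log q=o(\log d)$. This regime contains $\log d=n^a$, $0<a<1$, with every $q=o(n^{1-a}/\log^{20}n)$. If $q\log d\ge K^2n/c_0$, then (ii) covers every $\mu$ allowed by (c2). So for $d\ge n$, (c5) is necessary up to its logarithmic factor.

**Remark 2.** For polynomial $d$, Theorems 1 and 2 allow $q=o(n/\log^{21}n)$. For fixed $d$ and $\beta_0$, (2.6) holds eventually, and under (c1)–(c4) we recover the three conclusions of Zhang, Lu and Wang (2010) with the efficient variance.

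## 3. Computational Algorithm

The search in (2.5) can be replaced by the following iteration. It combines firm thresholding (Gao and Bruce, 1997) with truncation at a level well above $q$ (Jain et al., 2014).

**ALGORITHM**

- **step 1:** Set $\theta=\bar\theta$.
- **step 2:** Replace $\theta$ by $\theta-\alpha\nabla Q_y(\theta)$.
- **step 3:** Replace each $\beta_j$ by $\operatorname{sign}(\beta_j)\min\{|\beta_j|,(1+\alpha^2)(|\beta_j|-\lambda)_+\}$.
- **step 4:** Keep the $s$ entries of $\beta$ of largest modulus and set the others to zero.
- **step 5:** Perform steps 2–4 a total of $L^2$ times.

The sum in (2.4) has at most $4^L\le4n^{1.4}$ terms. Apart from a linear factor, $U$ depends on $\theta$ through two scalars. Each $U_k$ can therefore be evaluated from the derivatives of $\phi$ by multiplying $k$ linear forms in two variables.

If $\varepsilon$ has a log-concave density, then $\Lambda'$ is nondecreasing, so $-\tilde\Lambda$ and $\log\tilde\Lambda'-\tilde\Lambda$ are concave. Also $\log(\gamma_k/\Gamma_k)$ is concave in $(\log\Gamma_1,\dots,\log\Gamma_J)$. Hence (2.1) is a convex program in these variables and $\beta$. Given the derivatives of $G$, version (b) then takes a number of operations polynomial in $n$ and $d$. This covers the PH and PO models. Theorems 1 and 2 themselves do not need log-concavity.

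## 4. Variance Estimation and Parameter Tuning

Pad $f_1$ with zeros and put $f=(f_1,f_2X(t))\in\mathbb R^{d+J}$. The proof of Theorem 2 shows that

$$\hat\sigma^2=f'M_{\operatorname{supp}\hat\beta}f=\sigma^2+o_p(1). \tag{4.1}$$

Wald intervals are thus asymptotically valid whenever the normal limit in Theorem 2 applies.

Version (a) needs only the margin $\Delta$, and does not use $q$, $K$, $I_*$ or $\beta_{\min}$. Version (b) can take $\alpha=\alpha_0$ and $\lambda=C_2\lambda_0$, which requires a bound on $K$.

## 5. Discussion

The results are asymptotic. The tuning sequences were chosen to simplify the proofs, the exponent $20$ has not been optimized, and we make no claim about moderate samples. We have not determined the sharp constant when $\log q$ is comparable to $\log d$, or whether (2.6) can be attained in polynomial time. Normal errors would need a separate treatment near $t=0$.

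## APPENDIX. PROOFS OF THEOREMS

Throughout, $n$ is large. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend on $K$ and $G$. Those in the conclusion of Lemma 6 and its applications may also depend on $\Delta$ or $\alpha$.

The letter $D$ denotes a factor $Ce^{C\nu}$, which may change between occurrences. For every fixed $p>0$, we have $D=o(L^p)$, and $P(|Z'b|>\nu/2)=o(L^{-p})$ when $\|b\|\lesssim1$. By (c5), $q/s\to0$ and $s\ell+J\lesssim\rho^2m$. We use standard concentration, symmetrization and contraction inequalities as in Boucheron et al. (2013).

Three elementary facts recur. First, Cauchy's estimate on a polydisc of radius $ce^{-|\eta|}$ gives, for bounded $x\ge0$,

$$|\partial_x^i\partial_\eta^j\phi(x,\eta)|\le i!\,j!\,(Ce^{C|\eta|})^{i+j+1}. \tag{A.1}$$

By (c3), $e^{C|\eta_0|}$ has bounded moments of each fixed order.

Second, (c3) and (c4) give a constant $K_1$ such that the event $\mathcal G=\{T^c=\tau,|\eta_0|\le K_1\}$ satisfies

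$$E\{1_{\mathcal G}(a+Z'b)^2\}\ge c(a^2+\|b\|^2),\qquad a\in\mathbb R,\ b\in\mathbb R^d. \tag{A.2}$$

Third, let $x^\circ$ be supported in $\mathcal A$, and let $Q$ index the $s$ entries of $x$ of largest modulus. Then

$$\|x_Q-x^\circ\|\le\{1+\sqrt{q/(s-q)}\}\,\|(x-x^\circ)_{Q\cup\mathcal A}\|. \tag{A.3}$$

Indeed, each discarded entry has modulus at most $\|x_{Q\setminus\mathcal A}\|/\sqrt{s-q}$.

**LEMMA 1.** *We have $\langle h,h\rangle\asymp\|h\|^2:=\|b\|^2+\int a^2d\Gamma_0$. For $0\le t<\tau$,*

$$\pi(t):=E\{1(\tilde T>t)e^{\eta_0}G'(\Gamma_0(t)e^{\eta_0})\}=-E\{\phi_x^01(\tilde T>t)\}, \tag{A.4}$$

*and the identity also holds conditionally on $Z$. The function $\pi$ satisfies $\pi\asymp1$ and has total variation at most $C$. With $\mathfrak a=\int_0^{\tilde T}a\,d\Gamma_0$,*

$$\langle h,h\rangle=\int a^2\pi\,d\Gamma_0-E\{\phi^0_{\eta\eta}(Z'b)^2+2\phi^0_{x\eta}\mathfrak aZ'b+\phi^0_{xx}\mathfrak a^2\}. \tag{A.5}$$

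*Proof.* For bounded $a$, consider the path $(\beta_0+\epsilon b,\ e^{\epsilon a}d\Gamma_0)$, conditionally on $(Z,T^c)$. Its score $S_h$ is the integral against the counting process martingale of

$$\psi(t)=a(t)+Z'b+e^{\eta_0}(\log G')'\{\Gamma_0(t)e^{\eta_0}\}\int_0^t(a+Z'b)\,d\Gamma_0.$$

Therefore

$$\langle h,h\rangle=E\int_0^{\tilde T}\psi^2e^{\eta_0}G'(\Gamma_0e^{\eta_0})\,d\Gamma_0. \tag{A.6}$$

This gives the upper bound. On $\mathcal G$, Gronwall's inequality gives $\int(a+Z'b)^2d\Gamma_0\lesssim\int\psi^2d\Gamma_0$. Also, $e^{\eta_0}G'$ and $P(T>\tau\mid Z)$ are bounded below there. So (A.2) gives the lower bounds on $\langle h,h\rangle$ and $\pi$.

The identity $E(S_{(0,a)}\mid Z)=0$ gives (A.4) almost everywhere, hence everywhere by right continuity. It follows that the supremum and variation of $\pi$ are at most $E|\phi^0_x|$. Equation (A.5) is the second Bartlett identity combined with (A.4). General $a$ follows by continuity. ∎

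Let $\pi_\omega$ be (A.4) with a factor $\omega$ inside the expectations, holding $\bar\beta$ fixed. Define the discrete target by

$$g_k^*=\frac{\sqrt J\int_{I_k}\pi_\omega\,d\Gamma_0}{\pi_\omega(t_{k-1})},\qquad\theta^*=(\beta_0,g^*),\qquad u^*=\theta^*-\bar\theta.$$

Below, $P$ applied to a function means expectation over a new observation.

**LEMMA 2.** *With probability tending to one, $\Gamma_0(I_k)\asymp1/J$ and $g_k^*\asymp J^{-1/2}$ for all $k$, and*

$$\|\bar\beta-\beta_0\|+\max_k|\bar g_k/g_k^*-1|\le\rho,\qquad\sum_k|J^{-1/2}g_k^*-\Gamma_0(I_k)|+\|PU(\theta^*)\|\lesssim1/J.$$

*In particular $\|u^*\|\lesssim\rho$.*

*Proof.* Uncensored times have the continuous subdistribution $\pi\,d\Gamma_0$, and $m/J\gg L$. Chernoff's bound for uniform spacings gives $p_k:=\int_{I_k}\pi\,d\Gamma_0\asymp1/J$ for all $k$. Put $\gamma_k^0=\Gamma_0(I_k)\asymp1/J$. Since $\|\beta_0\|_1\le K\sqrt q$, the point $(\beta_0,\gamma^0)$ is feasible in (2.1).

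The summand in (2.1) is $\delta\log(\gamma_\kappa/\Gamma_\kappa)\in[-2L,0]$ plus a $D$-Lipschitz function of $\log\Gamma_\kappa+Z'\beta$. The sequence $\log\Gamma_k$ is monotone and bounded by $L$. Bound the first part cell by cell, and the second by symmetrization and contraction. The uniform deviation of the criterion from its expectation is then

$$O_p\left(L\sqrt{J/m}+DL/\sqrt m+DL^{-10}\sqrt{n/m}\right)=o_p(\rho^2).$$

Interpolate $\tilde\Gamma$ by $d\tilde\Gamma=(\tilde\gamma_k/\gamma_k^0)d\Gamma_0$ on $I_k$. Replacing $\tilde\Gamma_\kappa$ by $\tilde\Gamma(\tilde T)$ can only increase $\tilde\phi$ when $\delta=0$. For $\delta=1$, the expected change is at most

$$D\,P[\delta\log\{\tilde\Gamma_\kappa/\tilde\Gamma(\tilde T)\}]\le DL/J.$$

Here the cells $k\ge2$ telescope, and the first cell is integrated directly.

At the true parameter, $P\tilde\phi\{\Gamma_0(t_\kappa),\eta_0\}=P\phi^0+o(\rho^2)$. To see this, use (A.1) on $\{|\eta_0|\le\nu/2\}$ and the envelope $DLe^{C|\eta_0|}$ on its complement. Consequently the Kullback–Leibler divergence from the true law to the model $(\tilde\beta,\tilde\Gamma,\tilde\Lambda)$ is $o_p(\rho^2)$.

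Apply Pinsker's inequality conditionally on $(Z,T^c)$. With $\tilde F=1-e^{-\tilde\Lambda}$, it gives

$$P\Big[1_{\mathcal G}\sup_{t\le\tau}\big|\tilde F\{\log\tilde\Gamma(t)+Z'\tilde\beta\}-\tilde F\{H_0(t)+\eta_0\}\big|\Big]=o_p(\rho). \tag{A.7}$$

Take $t=\tau$, $a=\log\{\tilde\Gamma(\tau)/\Gamma_0(\tau)\}$ and $b=\tilde\beta-\beta_0$. Since $\tilde F'$ is bounded below on fixed compact sets, $P\{1_{\mathcal G}\min(1,|a+Z'b|)\}=o_p(\rho)$. The Paley–Zygmund inequality, with (A.2) and (c3), gives $|a|+\|b\|=o_p(\rho)$.

We may now replace $Z'\tilde\beta$ by $\eta_0$ in (A.7). On $\mathcal G$, the derivative of $x\mapsto\tilde F(\log x+\eta_0)$ is bounded below for bounded $x$. Hence $\sup|\tilde\Gamma-\Gamma_0|=o_p(\rho)$. By (A.3), $\|\bar\beta-\beta_0\|=o_p(\rho)$.

The tail bound for $Z'\bar\beta$ gives $\sup|\pi_\omega-\pi|=o(\rho^2)$. By Chernoff's bound, the numerator of $\bar g_k$ is $\sqrt Jp_k\{1+o_p(\rho)\}$. By (A.1), (A.4) and Hoeffding's inequality, its denominator is $\pi(t_{k-1})+o_p(\rho)$. Both hold uniformly in $k$, which proves the first inequality.

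The difference $|J^{-1/2}g_k^*-\Gamma_0(I_k)|$ is at most $C/J$ times the oscillation of $\pi_\omega$ on $[t_{k-1},t_k)$. These oscillations have bounded sum. This bounds the sum in the lemma and gives $\sup_t|X(t)'g^*-\Gamma_0(t)|\lesssim1/J$.

Finally, $PU(\theta^*)$ would vanish if the argument $X'g^*$ of $\phi$ were replaced by $\Gamma_0(\tilde T)$. This follows from $E(\phi_\eta^0\mid Z)=0$, (A.4) and the definition of $g^*$. By (A.1), the replacement changes the $\beta$-block by $O(1/J)$ in norm, and each $g$-coordinate by $O(J^{-3/2})$. ∎

Call $w=(b,v)$ *sparse* if $\|b\|_0\le3s$, and let $\|x\|_*$ be the supremum of $w'x$ over sparse unit vectors. Taking nets of fixed accuracy on each support gives a family of log-cardinality $O(s\ell+J)=O(\rho^2m)$.

Put $|w|_Z=\|w\|+|Z'b|$. Since $\|X\|\le1$ and $X_k/\bar g_k\lesssim1$, (A.1) and Hölder's inequality give, for $k\ge1$,

$$|w'U_k[u_1,\dots,u_k]|\le D^k|w|_Z\prod_i|u_i|_Z,\qquad\|PU_k[u_1,\dots,u_k]\|\le(D\sqrt k)^k\prod_i\|u_i\|. \tag{A.8}$$

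Let $A=-PU_1$, and let $h(w)=(b,a)$ with $a=v_k/g_k^*$ on $I_k$. Note that $\|h(w)\|\asymp\|w\|$.

**LEMMA 3.** *With probability tending to one, for all $w$,*

$$\|w'U_0-S_{h(w)}\|_{L_2(P)}\lesssim\rho\|w\|,\qquad|w'Aw-\langle h(w),h(w)\rangle|\lesssim\rho\|w\|^2,$$

*and for all sparse $w$,*

$$\|(\hat A-A)w\|_*\le D\rho\|w\|,\qquad\mathbb P_4(Z'b)^2\lesssim\|b\|^2.$$

*Thus the eigenvalues of $A$, and of the sparse principal blocks of $\hat A$, lie in $[c,C]$. Also $\|M_Bx\|\lesssim\|x\|_*$ for $|B|\le3s$.*

*Proof.* Lemma 2 gives

$$\sup_t\Big|X(t)'v-\int_0^ta\,d\Gamma_0\Big|\lesssim\|a\|_\infty/J\lesssim\|v\|/\sqrt J. \tag{A.9}$$

By (A.1), each first or second derivative of $\phi$ at $(X'\bar g,Z'\bar\beta)$, multiplied by $\omega$, is within $O(\rho)$ of its true value in $L_4(P)$. Moreover,

$$P\{\omega\delta v_\kappa/\bar g_\kappa-\delta a(\tilde T)\}^2\lesssim\rho^2\|v\|^2+\int a^2(\pi-\pi_\omega)\,d\Gamma_0\lesssim\rho^2\|v\|^2.$$

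These facts prove the first bound. They also match the second-derivative terms of $w'Aw$ with those of (A.5). The remaining term of $w'Aw$ is

$$\sum_k\frac{v_k^2\{\pi(t_{k-1})+O(\rho)\}}{\sqrt J\,\bar g_k}=\{1+O(\rho)\}\int a^2\pi\,d\Gamma_0.$$

The last two bounds follow from Bernstein's inequality on the nets, since for unit vectors the summands have sub-exponential norms at most $D$ and $C$ respectively. ∎

From now on we condition on the first four folds, on the events of Lemmas 2 and 3.

**LEMMA 4.** *Let $\mathbb P$ be the empirical measure of $m'\in[m,n]$ new observations. Fix $0\le k\le L$ and unit vectors $u_1,\dots,u_k$. There is an event $\mathcal E$ of probability at least $1-n^{-6}$ such that, for each unit $w$ and $1\le x\le\rho m$,*

$$P\Big(\mathcal E,\ |w'(\mathbb P-P)U_k[u_1,\dots,u_k]|>C(D\sqrt L)^k\sqrt{x/m'}\Big)\le Ce^{-x}.$$

*Proof.* For $k\ge1$, truncate each summand on $\{\max_i|u_i|_Z\le C\sqrt L\}$, whose complement has probability at most $n^{-8}$. By (A.8), the truncated summand has sub-Gaussian norm at most $(D\sqrt L)^k$. Its mean changes by at most $(D\sqrt L)^kn^{-4}$. The claim follows.

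For $k=0$, we use Bernstein's inequality in the following form. If $W$ has sub-Gaussian norm at most $D$ and variance at most $\sigma_W^2\asymp1$, then

$$P\{|(\mathbb P-P)W|>\sigma_W\sqrt{2x/m'}+Dx/m'\}\le2e^{-x}. \tag{A.10}$$

For $x\le\rho m$, the second term is negligible relative to the first. This handles $\omega(\phi_\eta Z'b+\phi_xX'v)$.

The rest of $w'(\mathbb P-P)U_0$ is $\sum_jv_j(N_j-\mu_j)/(m'\bar g_j)$, where the $N_j$ are multinomial counts with means $\mu_j\asymp m'/J$. Let $\mathcal E$ be the event that $N_j\le2\mu_j$ for all $j$. By Chernoff's bounds, it fails with probability at most $Je^{-cm/J}$. The same bounds show that $N_j\wedge2\mu_j-\mu_j$ has sub-Gaussian norm $O(\sqrt{m'/J})$ and mean $O(ne^{-cm/J})$.

Increasing functions of distinct multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So, for coefficients of one sign, the moment generating function of the truncated sum is at most the product of the individual ones. Splitting $v$ by sign gives a sub-Gaussian norm $O(m'^{-1/2})$. ∎

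Put $\xi=(\mathbb P_0-P)U_0$. This vector is the same in every round.

**LEMMA 5.** *Let $B\supset\operatorname{supp}\bar\beta$, $|B|\le2s$, be independent of the folds in (2.3), and put $r=\|\beta_{0,B^c}\|$. Then*

$$y=\hat Au^*+\xi+\zeta+e,\qquad\|e\|_*\le D\rho r+C/J.$$

*For any fixed family $\mathcal W$ of at most $d+J$ sparse vectors of bounded norm, with probability at least $1-n^{-3}$,*

$$\max_{w\in\mathcal W}|w'\zeta|\le DL^{-3/2}\sqrt{(\log|\mathcal W|+L)/n}. \tag{A.11}$$

*Proof.* *Step 1: the population equation.* Define

$$R(u)=(\hat A-A)u+\sum_{k=2}^LPU_k[u,\dots,u].$$

By (A.8) and Lemma 3,

$$\|R(u)-R(u')\|_*\le D\rho\|u-u'\| \tag{A.12}$$

whenever $\|u\|,\|u'\|\le D\rho$ and $u-u'$ is sparse.

On $\{\omega=1\}$, the segment from $\bar\theta$ to $\theta^*$ has $|Z'\beta|\le\nu+|u^*|_Z$. By (A.1), the remainder in the Taylor expansion of $w'U(\theta^*)$ of order $L$ is at most

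$$(De^{C|u^*|_Z})^{L+3}|w|_Z|u^*|_Z^{L+1}.$$

Since $L\rho\to0$, the factor $e^{CL|u^*|_Z}$ has bounded second moment. For unit $w$, the expected remainder is therefore at most $(D\sqrt L)^{L+3}\rho^{L+1}\le n^{-2}$. With Lemma 2, this gives

$$\|\hat Au^*-PU_0-R(u^*)\|_*\lesssim1/J. \tag{A.13}$$

In particular $\|PU_0\|_*\lesssim\rho$.

*Step 2: the population trees.* Define $V(\mathfrak t)$ by (2.3) with each $\mathbb P^{(i)}$ replaced by $P$, for all trees whose nodes have at most $L$ children. Give a node with $k$ children the weight $D(D\sqrt L)^k\rho^{1(k\le1)}$. By (A.8) and Lemma 3, $\|V(\mathfrak t)\|_*$ is at most the product of the weights.

A tree with $N$ nodes has $N-1$ edges. It has more leaves than nodes with two or more children, so at least $\lfloor N/2\rfloor+1$ nodes have at most one child. The product of the weights is thus at most

$$\rho D^N(L\rho)^{\lfloor N/2\rfloor}. \tag{A.14}$$

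There are at most $4^N$ trees with $N$ nodes, and $L\rho=L^{-3}$. Hence $\sum V(\mathfrak t)$ converges absolutely, and the trees with more than $L$ nodes contribute at most $n^{-2}$.

Put $u_B=M_B\sum V(\mathfrak t)$, so that $\|u_B\|\le D\rho$. Grouping trees by the number of children of the root gives

$$\sum_{|\mathfrak t|\ge2}V(\mathfrak t)=R(u_B),\qquad u_B=M_B\{PU_0+R(u_B)\}.$$

The part of $u^*$ outside $B$ has norm $r$, so $\|M_B\hat Au^*-u^*\|\lesssim r$. Apply $M_B$ to (A.13), subtract the equation for $u_B$, and use (A.12). This gives $\|u_B-u^*\|\lesssim r+1/J$.

Now set $\zeta=\sum_{2\le|\mathfrak t|\le L}\{\hat V(\mathfrak t)-V(\mathfrak t)\}$. Then $e$ equals $R(u_B)-R(u^*)$ up to $O(1/J)$, and (A.12) gives the stated bound.

*Step 3: the sampling error.* Fix a tree with $N\le L$ nodes. The arguments of node $i$ depend only on folds with labels above $i$. Condition on these folds and apply Lemma 4 on the nets, with $x\asymp\rho^2m$. By induction from the leaves, $\|\hat V_i\|_*$ is also bounded by the product of the weights in the subtree at $i$.

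Write $\hat V(\mathfrak t)-V(\mathfrak t)$ as a telescoping sum, replacing $\mathbb P^{(i)}$ by $P$ in the order $i=1,\dots,N$. The $i$th term is

$$\mathcal K_i\,(\mathbb P^{(i)}-P)U_k[M_B\hat V_{i_1},\dots,M_B\hat V_{i_k}],$$

where the linear map $\mathcal K_i$ carries the value at node $i$ to the root. Every ancestor of $i$ already uses $P$. Each subtree branching off the path to the root is entirely population or entirely empirical. So $\mathcal K_i$ depends only on folds above $i$. For sparse $w$, $\|\mathcal K_i'w\|$ is at most $\|w\|$ times the product of the weights outside the subtree at $i$.

Apply Lemma 4 conditionally to the directions $\mathcal K_i'w$, with $x=\log|\mathcal W|+6L$. Relative to (A.14), we gain a factor $\sqrt{x/m}$ and lose at most one factor $\rho$. Therefore

$$\max_{w\in\mathcal W}|w'\zeta|\le\sqrt{x/m}\sum_{N\ge2}N4^ND^N(L\rho)^{\lfloor N/2\rfloor}\le DL\rho\sqrt{x/m},$$

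which is (A.11). The total exceptional probability is $O(L4^Ln^{-6})\le n^{-3}$. ∎

In each round, define the oracle point and its residual by

$$\theta^\circ=\theta^*+M_{\mathcal A}(\xi+\zeta),\qquad z=(I-\hat AM_{\mathcal A})(\xi+\zeta).$$

Then $-\nabla Q_y(\theta^\circ)=z+e$, and $z$ vanishes on $\mathcal A$ and on the $g$-coordinates. The nonzero rows of $M_{\mathcal A}$ and $I-\hat AM_{\mathcal A}$ are $d+J$ fixed sparse vectors of bounded norm. Apply Lemma 5 to them. Also apply Lemma 4 with $x=2\ell$ to all of them, and with $x=\log q+\sqrt\ell$ to those indexed by $\mathcal A$. With probability tending to one, in all rounds,

$$\|z\|_\infty+\|\theta^\circ-\theta^*\|_\infty\le C\lambda_0,\qquad\|\beta^\circ-\beta_0\|_\infty\le C\sqrt{\log q/n}+o(\lambda_0). \tag{A.15}$$

The contribution of $\zeta$ to each of these coordinates is uniformly $o(\lambda_0)$. For large $C_1,C_2$, both cases of Theorem 1 give

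$$|\beta_j^\circ-\beta_{0j}|\le|\beta_{0j}|/2,\qquad j\in\mathcal A. \tag{A.16}$$

**LEMMA 6.** *In either case of Theorem 1, with probability tending to one, the output $\theta^+$ of every round satisfies $\|\theta^+-\theta^\circ\|\lesssim\|e\|_*+1/n$. If $\|e\|_*\lesssim1/J$, its support is $\mathcal A$.*

*Proof in case (a).* Consider sets $F\subset\mathcal A^c$ and $F_-\subset\mathcal A$, of sizes $k_+\le s$ and $k_-$. Put $\chi_F^2=z'M_{\mathcal A\cup F}z$. We first show that, uniformly in these sets,

$$\chi_F^2\le\{1+o(1)\}k_+\lambda_0^2, \tag{A.17}$$

$$\|(M_{\mathcal A\cup F}z)_{F_-}\|\le C\sqrt{k_-\log q/n}+o(\lambda_0)\sqrt{k_++k_-}. \tag{A.18}$$

We may assume $k_+\ge1$. We may also drop $\zeta$, whose contribution to $\|z_F\|$ is $o(\lambda_0)\sqrt{k_+}$.

For (A.17), consider the vectors $w=(b,v)$ supported in $\mathcal A\cup F$ for which $\hat Aw$ vanishes on $\mathcal A$ and on the $g$-coordinates. They form a space of dimension $k_+$, and $\chi_F$ is the supremum of $w'\xi$ over this space subject to $w'\hat Aw=1$. The $k$th $g$-coordinate of $\hat Aw$ gives

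$$d_kv_k=\mathbb P_4\{\omega X_k(\phi_{xx}X'v+\phi_{x\eta}Z'b)\},\qquad d_k=-\mathbb P_4(\omega\phi_xX_k)/\bar g_k.$$

Here $d_k$ is within $D/J$ of a diagonal entry of $\hat A$, so $d_k\ge c$. Lemma 3 then yields $|v_k|\le D/\sqrt J$. Thus $w'U_0$ has sub-Gaussian norm at most $D$, and its second moment is $1+o(1)$ by Lemma 3.

Fix $\epsilon\in(0,1)$. Apply (A.10) with $x=(1+\epsilon)k_+\ell$ on $\epsilon$-nets of these spheres, which have at most $(3d/\epsilon)^{k_+}$ points in total. The failure probabilities, summed over $k_+$, tend to zero. Letting $\epsilon\to0$ slowly proves (A.17).

For (A.18), fix a unit vector $u$ whose nonzero entries lie in $F_-$. Let $\Pi_F$ be the projection on $\mathcal A\cup F$ and the $g$-coordinates. For a small constant $c$, consider

$$w_0=0,\qquad w_{l+1}=\Pi_F\{w_l-c(Aw_l-u)\}.$$

By Lemma 3, this converges geometrically to a point within $D\rho$ of $M_{\mathcal A\cup F}u$.

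At each step, replace $F$ by its intersection with the $\lceil k_+/\epsilon^2\rceil$ coordinates of largest modulus of the vector being projected. This changes the step by at most $\epsilon$ times the norm of that vector, which stays bounded. After $O(\log(1/\epsilon))$ steps we obtain a bounded vector $w_F$, supported in $\mathcal A\cup F$, within $C\epsilon+D\rho$ of $M_{\mathcal A\cup F}u$.

Each step has at most $2^{\lceil k_+/\epsilon^2\rceil}$ outcomes, given the preceding ones. So $w_F$ takes at most $e^{C_\epsilon k_+}$ values as $F$ varies, a number that does not involve $d$. By (A.15),

$$|u'M_{\mathcal A\cup F}z-w_F'z|\lesssim(\epsilon+D\rho)\lambda_0\sqrt{k_+}.$$

Apply Lemma 4 to the bounded directions $(I-M_{\mathcal A}\hat A)w_F$, for all $F_-$ and all $u$ in a $1/2$-net of its unit sphere, with

$$x=C_\epsilon k_++k_-\log(5q)+(k_++k_-)\sqrt\ell.$$

The failure probabilities again sum to $o(1)$. Letting $\epsilon\to0$ slowly proves (A.18).

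Now let $F$ and $F_-$ be the sets wrongly included and wrongly omitted by $\theta^+$. The point $\theta^F=\theta^\circ+M_{\mathcal A\cup F}z$ minimizes $Q_{y-e}$ among vectors supported in $\mathcal A\cup F$. Put $\varrho^2=(\theta^+-\theta^F)'\hat A(\theta^+-\theta^F)$. Comparing $\theta^+$ with $\theta^\circ$ in (2.5) gives

$$\varrho^2-\chi_F^2+(1+\Delta)\lambda_0^2(k_+-k_-)\le2e'(\theta^+-\theta^\circ)\lesssim\|e\|_*(\varrho+\chi_F). \tag{A.19}$$

Since $\theta^+$ vanishes on $F_-$, Lemma 3 gives $\varrho\ge\{1-o(1)\}I_*^{1/2}\|\theta^F_{F_-}\|$. By (2.6), (A.15) and (A.18), for large $C_1$,

$$\varrho\ge(1+\Delta)\lambda_0\sqrt{k_-}-o(\lambda_0)\sqrt{k_++k_-}.$$

It follows that

$$(1+\Delta)\lambda_0^2k_-\le\frac{1+o(1)}{1+\Delta}\varrho^2+o(\lambda_0^2)k_+.$$

With (A.17), the left side of (A.19) is therefore at least $c(\varrho^2+\lambda_0^2k_+)$. Hence $\varrho+\lambda_0\sqrt{k_+}\lesssim\|e\|_*$, and the same bound holds for $\chi_F$ and $\lambda_0\sqrt{k_-}$. Since $1/J=o(\lambda_0)$, both claims follow.

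*Proof in case (b).* Take $\alpha_0\le1/2$ small and $C_2$ large. The map in step 3 is $(1+\alpha^2)$-Lipschitz. It vanishes on $[-\lambda,\lambda]$ and is the identity for moduli at least $\lambda(1+\alpha^{-2})$. By (A.15), it sends $\theta^\circ+\alpha z$ to $\theta^\circ$.

Step 2 sends $\theta$ to

$$\theta^\circ+\alpha z+(I-\alpha\hat A)(\theta-\theta^\circ)+\alpha e.$$

Restrict to the union of $\mathcal A$, the old support and the indices kept in step 4, which has at most $3s$ elements. Lemma 3 and (A.3) give

$$\|\theta_{\rm new}-\theta^\circ\|\le\{1+o(1)\}(1+\alpha^2)\{(1-c\alpha)\|\theta-\theta^\circ\|+\alpha\|e\|_*\}.$$

The contraction factor is at most $1-c\alpha/2$, and $\|\bar\theta-\theta^\circ\|\le\sqrt n$ by (A.15). The first claim thus holds for the last two iterates.

If $\|e\|_*\lesssim1/J$, then after the last gradient step every coordinate outside $\mathcal A$ has modulus at most $\lambda/2+O(1/J)<\lambda$, and is set to zero. Those in $\mathcal A$ are nonzero by (A.16). ∎

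**Proof of Theorem 1.** Let $r_i$ be the quantity $r$ of Lemma 5 in round $i$, so that $r_1\le\rho$. If the output of a round omits $j\in\mathcal A$, then $|\beta_j^+-\beta_j^\circ|\ge|\beta_{0j}|/2$ by (A.16). Lemmas 5 and 6 give

$$r_{i+1}\le2\|\theta^+-\theta^\circ\|\le D\rho r_i+C/J.$$

Hence $r_L\lesssim1/J$, and $\|e\|_*\lesssim1/J$ in the last round. With probability tending to one,

$$\operatorname{supp}\hat\beta=\mathcal A,\qquad\|\hat\theta-\theta^*-M_{\mathcal A}(\xi+\zeta)\|\lesssim n^{-2/3}. \tag{A.20}$$

The signs are correct by (A.16). For $j\in\mathcal A$, $(M_{\mathcal A}\xi)_j$ is centered with variance $O(1/n)$ by Lemma 3. By (A.11), $\max_{j\in\mathcal A}|(M_{\mathcal A}\zeta)_j|=o_p(n^{-1/2})$. The rate follows. ∎

**Proof of Theorem 2.** Let $f$ be as in Section 4. Then $\hat\vartheta=f'\hat\theta$ and $\vartheta=f'\theta^*+O(1/J)$. By (A.11) and (A.20),

$$\hat\vartheta-\vartheta=(\mathbb P_0-P)(M_{\mathcal A}f)'U_0+o_p(n^{-1/2}). \tag{A.21}$$

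Write $h_f=(b,a)$; its norm is bounded by Lemma 1. Test its defining equation against directions with zero $\beta$-part and use (A.5). For almost every $t'$,

$$\pi(t')a(t')=f_21(t'\le t)+E\{1(\tilde T>t')(\phi^0_{x\eta}Z'b+\phi^0_{xx}\mathfrak a)\}.$$

So $a$ has a version whose supremum and total variation are at most $C$. Approximating it by a constant on each cell gives $w_f$, supported in $\mathcal A$, with $\|h(w_f)-h_f\|\lesssim J^{-1/2}$.

For every unit $w$ supported in $\mathcal A$, Lemma 3 and (A.9) give

$$w'\hat Aw_f=\langle h(w),h_f\rangle+O(D\rho)=w'f+O(D\rho).$$

Therefore $\|M_{\mathcal A}f-w_f\|\le D\rho$. It follows that

$$\|(M_{\mathcal A}f)'U_0-S_{h_f}\|_{L_2(P)}\to0,\qquad f'M_{\mathcal A}f-\sigma^2\to0.$$

The second limit proves (4.1). By the first limit and Chebyshev's inequality, we may substitute $S_{h_f}$ in (A.21). The main sample omits $o(n)$ observations, so its average of $S_{h_f}$ differs from the full average by $o_p(n^{-1/2})$.

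Finally, $S_{h_f}$ is centered with bounded fourth moment, so Lyapunov's theorem applies. Testing against $h=(f_1,0)$ shows that $\sigma\gtrsim\|f_1\|$. ∎

**Proof of Theorem 3.** Condition on $Z$ in (A.6). The result is a quadratic form in $(Z'b,a)$ whose coefficients have $\eta_0$-derivatives bounded by $Ce^{C|\eta_0|}$. So $\langle h,h\rangle$ differs from its value at $\beta_0=0$ by $O(\|\beta_0\|)\|h\|^2$.

At $\beta_0=0$, $Z$ is centered and independent of $(\tilde T,\delta)$. That value is therefore $I_0\|b\|^2+ES_{(0,a)}^2$, and $I_0>0$ by Lemma 1. In case (i), $q\mu^2\to0$, so $I_*\to I_0$.

Let $P_\varnothing$ be the law of the sample when only the first $q-1$ coefficients equal $\mu$. For $q\le j\le d$, let $P_j$ also have $\beta_j=\mu$, and put $W_j=\log(dP_j/dP_\varnothing)$. Expand $\phi$ to second order in $\eta$ about its true value under $P_j$. The Bartlett identities, (A.1) and the preceding comparison give

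$$E_jW_j=\tfrac12n\mu^2\{I_0+O(\sqrt q\,\mu)\},\qquad\operatorname{Var}_jW_j\lesssim n\mu^2.$$

The events $\mathcal E_j=\{\hat{\mathcal A}=\{1,\dots,q-1,j\}\}$ are disjoint. Hence, for every $x$,

$$\frac1{d-q+1}\sum_jP_j(\mathcal E_j)\le\max_jP_j(W_j>x)+\frac{e^x}{d-q+1}.$$

In case (i), $E_jW_j=\{(1-\Delta)^2+o(1)\}\log d$, and we take $x=(1-\Delta)\log d$. In case (ii), $E_jW_j\le\frac14\log d$ for small $c_0$, and we take $x=\frac12\log d$. In both cases the variance is $O(\log d)$, so the right side tends to zero by Chebyshev's inequality. ∎
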